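\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,comma]{natbib}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\bl}{\bar\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{[\![#1]\!]}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Exact conditions for survival and convergence of forecasts in prediction markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
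We give a necessary and sufficient condition for a group of agents to make the forecasts of a repeated prediction market converge to the true conditional expectations, whatever the other agents do, and we determine which members of the group cannot be driven out.
The condition may hold even if every member is wrong in every round.
For a single agent, we obtain a survival criterion which needs no lower bounds on stakes, forecasts or conditional expectations.
\end{abstract}

\section{Introduction}

A prediction market turns the bets of its participants into a forecast: the share of money placed on an outcome is read as its probability \citep{WZ04}.
When such a market is run repeatedly, wealth moves between the participants, and their influence on the forecast moves with it.
One would like to know when this process yields correct forecasts even though some participants may bet in an arbitrary way.

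\citet{BSZ24} showed that one accurate agent is enough.
If the squared errors of an agent's forecasts are summable, then this agent keeps a positive share of wealth against any opponents, or \emph{survives}.
If, in addition, the agent's forecasts and the staked fraction of wealth are bounded away from zero, then the squared errors of the market forecasts are summable too.
They also showed that summability is necessary for survival when the stakes are bounded away from zero.
Their standing assumption is that the conditional expectations are bounded away from zero.
The strongest later result known to us is due to \citet{ST26}.
It allows bets in continuous time and small conditional expectations, and characterizes survival by the Kullback--Leibler divergence, for a single strategy whose stakes and forecasts are bounded away from zero.

This paper replaces the accurate agent by an arbitrary finite group of agents with arbitrary stakes, and finds conditions which are both necessary and sufficient.
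The members do not pool their wealth.
We show that a member is protected from all opponents exactly when the members can be given supermartingale weights, with a positive limit for this member, such that the weighted forecast is accurate and the weighted losses from volatility are summable.
The group guarantees convergence of the market forecasts exactly when the total stake of its protected members stays away from zero.
The theorem of \citet{BSZ24} follows from the case of a group of one.
We also remove all the lower bounds from the theorem of \citet{ST26}; the Hellinger distance then takes the place of the Kullback--Leibler divergence.
(The results for groups are proved for one bet per round and conditional expectations bounded away from zero. We drop these two restrictions only for a single agent.)

The notion of survival comes from evolutionary finance \citep{BE92,AES13}.
Markets in which all agents are wrong were studied by \citet{KPSS14}, \citet{BG19} and \citet{DM20}, for populations in which everybody follows a specified rule.
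If all agents stake the same fraction of wealth and bet on indicators of events, the wealth dynamics is the recursive algorithm of \citet{N02} for estimating mixture weights.
Our sufficiency proof uses the Kullback--Leibler Lyapunov function known from the analysis of that algorithm \citep{MG08,TMG09}, but with moving weights and in the presence of opponents.
The necessity proof is a duality argument, modelled on the relation between absence of arbitrage and supermartingale deflators \citep{DS94,KK07}.

Section~\ref{sec:model} recalls the model and defines the properties we characterize.
Section~\ref{sec:main} contains the criteria for groups, followed by their explicit form in a stationary environment.
Section~\ref{sec:ext} treats a single agent in continuous time without lower bounds.

\section{The model}
\label{sec:model}

We use the model of \citet{BSZ24}.
On a probability space with a filtration $(\F_t)_{t\ge0}$, an adapted sequence $(X_t)_{t\ge1}$ takes values in the simplex $\Delta^N=\{x\in\R_+^N: x^1+\dots+x^N=1\}$, $N\ge2$.
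The correct forecast at time $t$ is $\mu_t=\E(X_{t+1}\mid\F_t)$.
Until Section~\ref{sec:ext}, we assume that for some constant $\epsilon>0$
\begin{equation}
\label{eps}
\mu_t^n\ge\epsilon\quad\text{for all } t,n.
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm, $\ip{\cdot}{\cdot}$ for the scalar product and $|z|$ for the $\ell^1$-norm.
Inequalities between vectors are componentwise, and relations between random variables or events hold almost surely.

There are $M$ agents with non-random initial wealth $W_0^m>0$, $\sum_m W_0^m=1$.
A strategy $\sigma^m=(\nu^m,\lambda^m)$ consists of adapted sequences of \emph{stakes} $\nu_t^m\in[0,1]$ and \emph{forecasts} $\lambda_t^m\in\Delta^N$.
At time $t$, agent $m$ bets the amount $\nu_t^m\lambda_t^{mn}W_t^m$ on the $n$-th component of $X_{t+1}$.
The \emph{market forecast} is
\[
\bl_t=\frac{\sum_m\nu_t^mW_t^m\lambda_t^m}{\sum_m\nu_t^mW_t^m}.
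\]
It also serves as the vector of prices, so that
\begin{equation}
\label{capital}
W_{t+1}^m=W_t^mR_{t+1}^m(\bl_t),\qquad
R_{t+1}^m(p)=1-\nu_t^m+\nu_t^m\sum_{n=1}^N X_{t+1}^n\frac{\lambda_t^{mn}}{p^n}.
\end{equation}
A profile of strategies is \emph{admissible} if some agent has $\nu_t^m>0$ and $\lambda_t^{mn}>0$ for all $t,n$.
In this case $\bl_t^n>0$ and $\sum_mW_t^m=1$ for all $t$.

Fix a \emph{group} of strategies $\sigma^1,\dots,\sigma^K$ with $\lambda_t^{kn}>0$ for all $k,t,n$.
Their forecasts may approach zero and their stakes may vanish.
A \emph{market containing the group} is any admissible profile of $M\ge K$ strategies which begins with $\sigma^1,\dots,\sigma^K$, together with any initial wealth.
The index $k$ always refers to a member of the group.

\begin{definition}
The group \emph{survives} if $\liminf_{t}\sum_kW_t^k>0$ a.s.\ in every market containing it.
The group \emph{guarantees convergence} if $\|\bl_t-\mu_t\|\to0$ a.s.\ in every market containing it.
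\end{definition}

For $K=1$, the first property is the usual definition of a survival strategy.
To construct opponents, we use the fact that a rich outsider can set prices.
For an adapted sequence $p_t\in\Delta^N$ with positive components, put $V_t^k(p)=\prod_{s<t}R_{s+1}^k(p_s)$.

\begin{proposition}
\label{prop:prices}
Suppose $p_t\ge\mu_t/2$ for all $t$, and $\sup_tV_t^k(p)<\infty$ a.s.\ for all $k$.
Then for any $\delta>0$ there is a market consisting of the group and one outsider in which, with probability at least $1-\delta$, we have $\bl_t=p_t$ and $W_t^k=W_0^kV_t^k(p)$ for all $t,k$.
\end{proposition}

\begin{proof}
Give each member initial wealth $w\in(0,1/K)$, and let $\tau$ be the first time when $w\sum_kV_t^k(p)\ge\epsilon/4$.
Choose $w$ so small that $\P(\tau=\infty)\ge1-\delta$.
At times $t<\tau$, the outsider bets $p_t^n/2-w\sum_kV_t^k(p)\nu_t^k\lambda_t^{kn}>0$ on component $n$.
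By induction, for $t<\tau$ we have $W_t^k=wV_t^k(p)$, the outsider's wealth exceeds $1/2$ and covers these bets, and $\bl_t=p_t$.
From time $\tau$ on, the outsider uses stake $1$ and forecast $\mu_t$.
\end{proof}

\section{Main results}
\label{sec:main}

\subsection{The general case}

Two quantities enter the criterion.
The first is the error of a weighted forecast.
For $z\in\R_+^K$, put
\[
\nu_t(z)=\sum_kz^k\nu_t^k,\qquad
\lambda_t(z)=\frac{1}{\nu_t(z)}\sum_kz^k\nu_t^k\lambda_t^k,
\]
with $\lambda_t(z)=\mu_t$ if $\nu_t(z)=0$.
The second is the loss from volatility at the correct prices:
\[
\rho_{t+1}^k=R_{t+1}^k(\mu_t),\qquad v_{t+1}^k=\rho_{t+1}^k-1-\ln\rho_{t+1}^k\ge0,\qquad v_0^k=0.
\]
Note that $0<\rho_{t+1}^k\le1/\epsilon$ and $\E(\rho_{t+1}^k\mid\F_t)=1$.
Define
\[
f_t(z)=\nu_t(z)\|\lambda_t(z)-\mu_t\|^2+\sum_kz^kv_t^k.
\]
This function is $\F_t$-measurable, and is continuous and positively homogeneous in $z$.
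It is also convex, since its first term is the supremum over $u\in\R^N$ of the linear functions $\sum_kz^k\nu_t^k(2\ip{\lambda_t^k-\mu_t}{u}-\|u\|^2)$.

\begin{definition}
A \emph{weight process} is a vector $Z=(Z^1,\dots,Z^K)$ of non-negative supermartingales.
It is \emph{balancing} if
\[
F(Z):=\sum_{t=0}^\infty f_t(Z_t)<\infty\ \text{a.s.}
\]
By $S^k$ we denote the essential union of the events $\{Z_\infty^k>0\}$ over all balancing $Z$, where $Z_\infty=\lim_tZ_t$.
\end{definition}

The events $S^k$ are determined by $X$, the filtration and the strategies of the group.
They involve neither the opponents nor the initial wealth.

\begin{proposition}
\label{prop:max}
For any weight process $Z$, we have $\{Z_\infty^k>0,\ F(Z)<\infty\}\subset S^k$.
There is a balancing process $Z^*$ such that $|Z_t^*|\le1$, $F(Z^*)\le1$, and $S^k=\{Z_\infty^{*k}>0\}$ for all $k$.
\end{proposition}

\begin{proof}
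For $l\in\mathbb N$, let $\tau_l$ be the first $t$ such that $|Z_t|>l$ or $\sum_{s\le t}f_s(Z_s)>l$.
Then $l^{-1}Z_t\I(t<\tau_l)$ is a weight process whose norm and value of $F$ do not exceed $1$.
On $\{F(Z)<\infty\}$ we have $\tau_l=\infty$ for large $l$, which gives the first claim.

An essential union is attained on a countable subfamily.
Hence there are weight processes $Z^{(i)}$, $i\ge1$, with $|Z_t^{(i)}|\le1$ and $F(Z^{(i)})\le1$, such that $S^k=\bigcup_i\{Z_\infty^{(i)k}>0\}$ for all $k$.
By convexity, $Z^*=\sum_i2^{-i}Z^{(i)}$ has the required properties.
\end{proof}

\begin{theorem}
\label{th1}
1) In any market containing the group, for each $k$,
\[
\inf_{t}W_t^k>0\quad\text{and}\quad\sum_{t=0}^\infty\nu_t^k\|\bl_t-\mu_t\|^2<\infty\quad\text{a.s.\ on }S^k.
\]

2) For any $\delta>0$ there is a market consisting of the group and one outsider in which, with probability at least $1-\delta$, we have $W_t^k\to0$ for every $k$ such that $S^k$ does not occur.
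Consequently, the group survives if and only if there is a balancing process with $|Z_\infty|>0$ a.s.

\smallskip
3) The group guarantees convergence if and only if
\begin{equation}
\label{guarantee}
\liminf_{t\to\infty}\sum_k\nu_t^k\,\I(S^k)>0\ \text{a.s.}
\end{equation}
In this case $\sum_t\|\bl_t-\mu_t\|^2<\infty$ a.s.\ in every market containing the group.
\end{theorem}

We prepare the proof with some elementary estimates and two lemmas.
Below, $C$ denotes positive constants depending only on $\epsilon$.
When a member $k$ and a round $t\to t+1$ are fixed, we omit these indices.

The numbers $\alpha^0=(1-\nu)/\rho$ and $\alpha^n=\nu X^n\lambda^n/(\mu^n\rho)$ are non-negative and sum to $1$, and
\begin{equation}
\label{alpha}
\frac{R(p)}{\rho}=\alpha^0+\sum_{n=1}^N\alpha^n\frac{\mu^n}{p^n},\qquad\sum_{n=1}^N\alpha^n\le\frac\nu\epsilon.
\end{equation}
Indeed, the last sum equals $\nu r/\rho$, where $r=\sum_nX^n\lambda^n/\mu^n\le1/\epsilon$ and $\rho\ge\min(1,r)$.
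If $p\in\Delta^N$ and $p\ge\mu/2$, then $R(p)/\rho\in[\epsilon,2]$, so \eqref{alpha} gives
\begin{equation}
\label{lip}
|\ln R(p)-\ln\rho|\le C\nu\|p-\mu\|.
\end{equation}
From the definitions of $\rho$ and $v$, we also have
\begin{equation}
\label{v}
|\rho-1|\le\frac\nu\epsilon\|\lambda-\mu\|,\qquad\frac{(\rho-1)^2}{C}\le v\le\frac{(\rho-1)^2}{\rho}.
\end{equation}

Let $\U$ be the set of adapted sequences $u_t\in\R^N$ with $\|u_t\|\le1/4$.
Each $u\in\U$ defines prices
\[
p_t^n(u)=\mu_t^n(1+y_t^n),\qquad y_t^n=u_t^n-\ip{\mu_t}{u_t}.
\]
Since $|y_t^n|\le2\|u_t\|\le1/2$, we have $p_t(u)\in\Delta^N$, $p_t(u)\ge\mu_t/2$ and $\|p_t(u)-\mu_t\|\le2\|u_t\|$.
The first lemma bounds the members' wealth at these prices by means of a concave function of $u$.

\begin{lemma}
\label{lem:upper}
There is a constant $c>0$, depending only on $\epsilon$, such that the sequences
\[
Y_t^k(u)=\sum_{s<t}\Bigl(\nu_s^k\bigl(\ip{\lambda_s^k-\mu_s}{u_s}-9\|u_s\|^2\bigr)+c\,v_{s+1}^k\Bigr)
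\]
satisfy $\sup_tV_t^k(p(u))\exp(Y_t^k(u))<\infty$ a.s.\ for all $u\in\U$ and all $k$.
\end{lemma}

\begin{proof}
Fix $k$, and put $R_{t+1}=R_{t+1}^k(p_t(u))$ and $\beta_t=\nu_t(\ip{\lambda_t-\mu_t}{u_t}-8\|u_t\|^2)$.
Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$,
\[
\E(R_{t+1}\mid\F_t)=1-\nu_t+\nu_t\sum_n\frac{\lambda_t^n}{1+y_t^n}\le1-\beta_t.
\]
Therefore $Q_t=\prod_{s<t}e^{\beta_s/2}(1+R_{s+1})/2$ is a non-negative supermartingale, and its paths are bounded.
With $\gamma(x)=2\ln\cosh(x/2)$, we have $R=((1+R)/2)^2e^{-\gamma(\ln R)}$, so
\[
V_t^k(p(u))=Q_t^2\exp\Bigl(-\sum_{s<t}\bigl(\beta_s+\gamma(\ln R_{s+1})\bigr)\Bigr).
\]
It remains to find $c$ such that $cv\le\gamma(\ln R)+\nu\|u\|^2$.
The function $\psi(x)=\min(x^2,|x|)$ satisfies $\psi\le C\gamma$ and $\psi(x+x')\le4\psi(x)+4\psi(x')$.
Also, $v\le C\psi(\ln\rho)$ because $\rho\le1/\epsilon$.
Using \eqref{lip}, we get
\[
v\le C\bigl(\gamma(\ln R)+(\ln R-\ln\rho)^2\bigr)\le C\bigl(\gamma(\ln R)+\nu\|u\|^2\bigr).\qedhere
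\]
\end{proof}

The second lemma is the main step in the proof of necessity.
It relies on two known results.
The first is the minimax theorem of \citet{F53}: $\max_x\inf_y\Lambda(x,y)=\inf_y\max_x\Lambda(x,y)$ if $x$ ranges over a compact convex subset of a Hausdorff topological vector space, $y$ ranges over a convex set, and the real function $\Lambda$ is concave and upper semicontinuous in $x$ and convex in $y$.
The second is Lemma~A1.1 of \citet{DS94}: for non-negative random variables $\xi_T$ bounded in $L^1$, there are convex combinations of $\xi_T,\xi_{T+1},\dots$ which converge a.s.\ to a finite limit as $T\to\infty$.

\begin{lemma}
\label{lem:dual}
There is $u\in\U$ such that, for every $k$, we have $Y_t^k(u)\ge-1$ for all $t$, and $Y_t^k(u)\to\infty$ a.s.\ on $\Omega\setminus S^k$.
\end{lemma}

\begin{proof}
Let $\U_0$ consist of those $u\in\U$ for which $Y_t^k(u)\ge-1$ for all $k,t$, and let $\U^T$ consist of those for which $u_t=0$ when $t\ge T$.
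Fix a member $j$ and numbers $b,\delta>0$, and put $A=\{Z_\infty^{*j}=0\}=\Omega\setminus S^j$.
We first show that
\begin{equation}
\label{claim}
\E\bigl(\I(A)(b-Y_T^j(u))^+\bigr)\le\delta\quad\text{for some $T$ and some }u\in\U_0\cap\U^T.
\end{equation}
Suppose this is false.
We will construct a balancing process such that $Z_\infty^j>0$ on a part of $A$ of positive probability.

Fix $T\ge1$.
Denote by $Y^{k,T}$ and $f_t^T$ the expressions $Y^k$ and $f_t$ with every $v_s^k$ replaced by $\min(v_s^k,T)$.
For $u\in\U^T$, a random variable $0\le\zeta\le\I(A)$, and bounded random variables $\theta_t^k\ge0$, define
\[
\Lambda(u;\zeta,\theta)=\E\,\zeta\bigl(Y_T^{j,T}(u)-b\bigr)+\sum_k\sum_{t=1}^T\E\,\theta_t^k\bigl(Y_t^{k,T}(u)+1\bigr).
\]
If $\P(Y_t^{k,T}(u)<-1)>0$ for some $k$ and $t\le T$, then $\inf_{\zeta,\theta}\Lambda=-\infty$.
Otherwise $u\in\U_0$, since $Y^k\ge Y^{k,T}$ and $Y^k(u)$ does not decrease after time $T$.
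In that case
\[
\inf_{\zeta,\theta}\Lambda=-\E\bigl(\I(A)(b-Y_T^{j,T}(u))^+\bigr)\le-\delta.
\]
The set $\U^T$ is convex and weakly compact in $L^2$.
The function $\Lambda$ is concave and norm continuous in $u$, hence weakly upper semicontinuous, and it is linear in $(\zeta,\theta)$.
By the minimax theorem, there is a pair $(\zeta,\theta)$ such that $\Lambda(u;\zeta,\theta)\le-\delta/2$ for all $u\in\U^T$.

For $t\ge0$, put
\[
\Theta_t^k=\zeta\,\I(k=j)+\sum_{t<s\le T}\theta_s^k,\qquad Z_t^k=\E(\Theta_t^k\mid\F_t).
\]
Since $\Theta_t^k$ is non-increasing in $t$, $Z$ is a weight process.
In $\Lambda$, the increment $Y_{t+1}^{k,T}-Y_t^{k,T}$ appears with the coefficient $\Theta_t^k\ge\Theta_{t+1}^k$.
Conditioning the terms which contain $u_t$ on $\F_t$, and those which contain $v_{t+1}^k$ on $\F_{t+1}$, we obtain
\begin{multline*}
\Lambda\ge-b\,\E\zeta+\sum_{k,t}\E\theta_t^k
+\sum_{t<T}\E\,\nu_t(Z_t)\bigl(\ip{\lambda_t(Z_t)-\mu_t}{u_t}-9\|u_t\|^2\bigr)\\
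+c\sum_k\sum_{t=1}^T\E\,Z_t^k\min(v_t^k,T).
\end{multline*}
Take $u_t=(\lambda_t(Z_t)-\mu_t)/18$ for $t<T$.
With $c'=\min(c,1/36)$, this gives
\[
\frac\delta2+\sum_{k,t}\E\theta_t^k+c'\sum_{t<T}\E f_t^T(Z_t)\le b\,\E\zeta\le b.
\]
Thus, for each $T$, we have found $\zeta$ with $0\le\zeta\le\I(A)$ and a weight process $Z$ such that
\begin{equation}
\label{bounds}
\E\zeta\ge\frac{\delta}{2b},\qquad Z_t^j\ge\E(\zeta\mid\F_t),\qquad\E|Z_t|\le1+b,\qquad\sum_{t<L}\E f_t^L(Z_t)\le\frac b{c'}
\end{equation}
for all $t\ge0$ and $L\le T$.

Now let $T\to\infty$.
Apply the lemma of Delbaen and Schachermayer on the product of $\Omega$ and a countable set which indexes the variables $\zeta$ and $Z_t^k$, with positive probabilities assigned to all indices.
We get convex combinations of the pairs $(\zeta,Z)$ with horizons $T,T+1,\dots$ for which all these variables converge a.s.
By convexity, the combinations satisfy \eqref{bounds} for $L\le T$.
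By Fatou's lemma for $Z$ and dominated convergence for $\zeta$, the limit $Z$ is a weight process, and the limit pair satisfies \eqref{bounds} for all $L$.
Monotone convergence in $L$ gives $\E F(Z)\le b/c'$, so $Z$ is balancing.
On the other hand, $Z_\infty^j\ge\E(\zeta\mid\F_\infty)$ and $A\in\F_\infty$, so $\E(Z_\infty^j\I(A))\ge\E\zeta>0$.
This contradicts the definition of $S^j$ and proves \eqref{claim}.

Finally, for each $j$ and $i\ge1$, take $u^{j,i}$ from \eqref{claim} with $b=4^i$ and $\delta=2^{-i}$.
The sequence $Y_t^j(u^{j,i})$ does not decrease after the corresponding horizon.
Since the numbers $2^{-i}$ are summable, a.s.\ on $\Omega\setminus S^j$ we have $\liminf_tY_t^j(u^{j,i})\ge4^i-1$ for all large $i$.
Put $u=K^{-1}\sum_{j,i}2^{-i}u^{j,i}\in\U$.
By concavity,
\[
Y_t^k(u)+1\ge\frac1K\sum_{j,i}2^{-i}\bigl(Y_t^k(u^{j,i})+1\bigr),
\]
and all terms on the right are non-negative.
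Hence $u\in\U_0$, and on $\Omega\setminus S^k$ we have $\liminf_tY_t^k(u)+1\ge2^i/K$ for all large $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
1) Let $Z=Z^*$ and consider the non-negative sequence
\[
\Phi_t=-\sum_kZ_t^k\ln W_t^k.
\]
Define
\[
H_t^2=\sum_n\Bigl(\sqrt{\bl_t^n}-\sqrt{\mu_t^n}\Bigr)^2,\qquad d_t^n=2\Bigl(1-\sqrt{\bl_t^n/\mu_t^n}\Bigr).
\]
Then $\ln(\mu_t^n/\bl_t^n)\ge d_t^n$, $\ip{\mu_t}{d_t}=H_t^2\le2$, $\|d_t\|\le CH_t$, and $\|\bl_t-\mu_t\|\le2H_t$.

Fix $k$ and $t$.
Jensen's inequality in \eqref{alpha} gives $\ln R(\bl)\ge\ln\rho+\xi$, where $\xi=\sum_{n\ge1}\alpha^nd^n$ and $|\xi|\le C\nu H$.
The variable $\eta=\rho\xi=\nu\sum_nX^n\lambda^nd^n/\mu^n$ satisfies $|\eta|\le C\nu H$ and $\E(\eta\mid\F_t)=\nu\ip{\lambda}{d}$.
Since $\xi=\eta-\xi(\rho-1)$,
\begin{equation}
\label{logR}
\ln R(\bl)\ge(\rho-1+\eta)-v-C\nu H|\rho-1|.
\end{equation}
We multiply this by $Z_{t+1}^k$ and replace $Z_{t+1}^k$ by $Z_t^k$ in front of the first bracket.
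To estimate the resulting errors, write $z=Z_t^k$, $z'=Z_{t+1}^k$ and $q=q_t^k=|\sqrt{z'}-\sqrt z|$.
Then $|z'-z|=2q\sqrt{\min(z,z')}+q^2$ and $z'\le2z+2q^2$.
Using \eqref{v}, the boundedness of $\rho$ and $H$, and the inequality $2xy\le x^2+y^2$ with suitable weights, we find
\begin{align*}
|z'-z|\,|\rho-1|&\le C(q^2+z'v),\\
|z'-z|\,|\eta|&\le\tfrac18z\nu H^2+Cq^2,\\
Cz'\nu H|\rho-1|&\le\tfrac1{16}z'\nu H^2+Cz'v\le\tfrac18z\nu H^2+C(q^2+z'v).
\end{align*}
Hence \eqref{logR} implies
\begin{equation}
\label{ZlogR}
z'\ln R(\bl)\ge z(\rho-1+\eta)-\tfrac14z\nu H^2-C(q^2+z'v).
\end{equation}
The right-hand side is bounded, because $z'v\le F(Z)\le1$.
The sum over $k$ of the conditional expectations of its first term equals
\[
\nu_t(Z_t)\bigl(H_t^2+\ip{\lambda_t(Z_t)-\mu_t}{d_t}\bigr)\ge\tfrac34\nu_t(Z_t)H_t^2-Cf_t(Z_t).
\]
As $Z^k$ is a supermartingale and $\ln W_t^k\le0$, we also have $\E(-Z_{t+1}^k\ln W_t^k\mid\F_t)\le-Z_t^k\ln W_t^k$.
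Combining these bounds with \eqref{capital} and \eqref{ZlogR}, we obtain
\[
\E(\Phi_{t+1}\mid\F_t)\le\Phi_t-\tfrac12\nu_t(Z_t)H_t^2+g_t,
\]
where $g_t=C\,\E\bigl(\sum_k(q_t^k)^2+f_t(Z_t)+f_{t+1}(Z_{t+1})\mid\F_t\bigr)$.
The sequence $1-\sqrt{Z_t^k}$ is a submartingale with values in $[0,1]$.
So $\E(q_t^k)^2$ is at most the increment of its second moment, and $\sum_t\E(q_t^k)^2\le1$.
Consequently $\sum_t\E g_t<\infty$, and
\[
\Phi_t+\frac12\sum_{s<t}\nu_s(Z_s)H_s^2+\E\Bigl(\sum_{s\ge t}g_s\Bigm|\F_t\Bigr)
\]
is a non-negative supermartingale.
Its paths are bounded, so $\sup_t\Phi_t<\infty$ and $\sum_t\nu_t(Z_t)H_t^2<\infty$.
On $S^k$ the weight $Z_t^k$ has a positive limit, and claim 1 follows.

\medskip
2) Take $u$ from Lemma~\ref{lem:dual}.
By Lemma~\ref{lem:upper}, each sequence $V_t^k(p(u))$ is a.s.\ bounded and tends to zero on $\Omega\setminus S^k$.
Proposition~\ref{prop:prices} provides the required market.
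Together with claim 1, this shows that the group survives if and only if $\P(\bigcup_kS^k)=1$.
By Proposition~\ref{prop:max}, this is the stated condition.

\medskip
3) If \eqref{guarantee} holds, the squared errors are summable by claim 1.
Suppose that \eqref{guarantee} fails on an event $B$ of positive probability.
Then $\liminf_t\nu_t(Z_t^*)=0$ on $B$.
We will change the prices $p(u)$ from claim 2 at rare moments when $\nu_t(Z_t^*)$ is small.

Write $V_t^k=V_t^k(p(u))$.
By \eqref{lip}, there is a constant $\kappa>0$ such that $R(p')\le e^{\kappa\nu}R(p)$ for all $p,p'\in\Delta^N$ with $p,p'\ge\mu/2$.
Choose non-random times $T_1<T_2<\dots$ such that, for all $k$,
\[
\P\Bigl(\bigl\{\sup_{t\ge T_i}V_t^k>e^{-\kappa i}\bigr\}\setminus S^k\Bigr)\le2^{-i}.
\]
Define stopping times by $\tau_0=-1$ and
\[
\tau_i=\inf\{t\ge T_i: t>\tau_{i-1},\ \nu_t(Z_t^*)\le2^{-i}\}.
\]
All of them are finite on $B$.
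If $t=\tau_i$ for some $i$, put $p_t'=(\mu_t+e_n)/2$, where $e_n$ is the $n$-th basis vector and $n$ is the first index minimizing $\mu_t^n$.
Then $\|p_t'-\mu_t\|\ge1/4$.
At all other times put $p_t'=p_t(u)$.
We have
\[
V_t^k(p')\le V_t^k\exp\Bigl(\kappa\sum_{i\ge1:\,\tau_i<t}\nu_{\tau_i}^k\Bigr).
\]
On $S^k$, the sum is bounded in $t$, because $Z_{\tau_i}^{*k}\nu_{\tau_i}^k\le2^{-i}$ and $Z_\infty^{*k}>0$.
On $\Omega\setminus S^k$, for $T_i\le t<T_{i+1}$ the sum is at most $i$, while $V_t^k\le e^{-\kappa i}$ for all large $i$ by the Borel--Cantelli lemma.
So $\sup_tV_t^k(p')<\infty$ a.s.
Proposition~\ref{prop:prices} with $\delta<\P(B)$ gives a market in which, with positive probability, $\|\bl_t-\mu_t\|\ge1/4$ infinitely often.
\end{proof}

For $K=1$, the first claim of the next corollary turns Theorem~\ref{th1} into a sharp form of Theorem~1 of \citet{BSZ24}.
The second claim describes a situation in which their accurate agent is indispensable.

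\begin{corollary}
\label{cor}
1) For any group, $\{\sum_t\nu_t^k\|\lambda_t^k-\mu_t\|^2<\infty\}\subset S^k$, with equality if $K=1$.
In particular, a single strategy guarantees convergence if and only if $\liminf_t\nu_t>0$ and $\sum_t\|\lambda_t-\mu_t\|^2<\infty$ a.s.

\smallskip
2) Suppose $X_t$ takes values in the vertices of $\Delta^N$ and the members' stakes are bounded away from zero.
Then the group guarantees convergence if and only if $\min_k\sum_t\|\lambda_t^k-\mu_t\|^2<\infty$ a.s.
\end{corollary}

\begin{proof}
1) On the indicated event, \eqref{v} gives $\rho_t^k\to1$ and $\sum_tv_t^k<\infty$.
Apply Proposition~\ref{prop:max} with $Z^k\equiv1$ and the other weights equal to zero.
For $K=1$, the reverse inclusion is immediate from the definition of $f_t$.

2) On $S^k$ we have $\sum_tv_t^k<\infty$, so $\sum_t(\rho_t^k-1)^2<\infty$.
A series of uniformly bounded non-negative adapted variables converges on the same event as the series of their one-step conditional expectations \citep[Ch.~VII, \S5]{S19}.
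Here
\[
\E\bigl((\rho_{t+1}^k-1)^2\mid\F_t\bigr)=(\nu_t^k)^2\sum_n\frac{(\lambda_t^{kn}-\mu_t^n)^2}{\mu_t^n}\ge(\nu_t^k)^2\|\lambda_t^k-\mu_t\|^2.
\]
Together with claim 1, this gives $S^k=\{\sum_t\|\lambda_t^k-\mu_t\|^2<\infty\}$.
It remains to use \eqref{guarantee}.
\end{proof}

\begin{remark}
In general, no member needs to be accurate.
Let $N=3$ and suppose that two contracts duplicate each other, $X_t^1=X_t^2$.
Take two members with stakes $1$ and forecasts $\mu_t\pm(\epsilon/2,-\epsilon/2,0)$.
Neither strategy survives on its own.
But $\rho_t^k\equiv1$, and $F(Z)=0$ for $Z\equiv(1,1)$.
So when both are present, both keep a positive share of wealth and the market errors are square summable, whoever else takes part.
\end{remark}

\begin{remark}
Constant weights would not give a necessary condition.
Let $N=K=2$, $\lambda^1=(\frac34,\frac14)$, $\lambda^2=(\frac14,\frac34)$ and $\nu_t^1=\nu_t^2=1/(t+1)$.
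Suppose $\mu_t=\pi_t\lambda^1+(1-\pi_t)\lambda^2$, where $\pi_t=\frac12+\frac14(\ln(t+3))^{-1/2}$.
The non-increasing sequence $Z_t=(\pi_t/(1-\pi_t),1)$ satisfies $\lambda_t(Z_t)=\mu_t$, and $\sum_tv_t^k<\infty$ by \eqref{v}.
Hence $\P(S^1)=\P(S^2)=1$.
However, no constant $z\ne0$ is balancing, since $\sum_t(\pi_t-\pi)^2/(t+1)=\infty$ for every number $\pi$.
\end{remark}

\subsection{The stationary case}

In a stationary environment, the search for a balancing process reduces to a system of linear equations.
We allow the stakes to decrease with time at a common rate.

\begin{assumption}
\label{as}
The filtration is generated by a stationary ergodic Markov sequence $(s_t)_{t\ge0}$, and $X_t=X(s_t)$, so that $\mu_t=\mu(s_t)$.
The members use $\lambda_t^k=\lambda^k(s_t)$ and $\nu_t^k=a_t\nu^k(s_t)$, where $0<\nu^k(s)\le1$ and $a_t\in(0,1]$ is a non-random non-increasing sequence with $\sum_ta_t=\infty$.
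\end{assumption}

If $\sum_ta_t^2<\infty$, put $J=\{1,\dots,K\}$.
Otherwise, let $J$ be the set of members $j$ who bear no risk at the correct prices, that is, $\sum_nX^n(s_1)\lambda^{jn}(s_0)/\mu^n(s_0)=1$ a.s.

\begin{theorem}
\label{th2}
Under Assumption~\ref{as}, $\P(S^k)=1$ if there is $z\in\R_+^K$, vanishing outside $J$, such that $z^k>0$ and
\begin{equation}
\label{linear}
\sum_jz^j\nu^j(s_0)\bigl(\lambda^j(s_0)-\mu(s_0)\bigr)=0\ \text{a.s.}
\end{equation}
If there is no such $z$, then $\P(S^k)=0$.
\end{theorem}

\begin{proof}
Given such a vector $z$, we have $\lambda_t(z)=\mu_t$.
For $j\in J$, either $v_t^j\equiv0$, or $\sum_ta_t^2<\infty$ and $\sum_tv_t^j<\infty$ by \eqref{v}.
So $Z\equiv z$ is balancing.

For the converse, we use a consequence of the ergodic theorem and summation by parts.
If $\xi_t$ is a bounded stationary ergodic sequence and $b_t>0$ is non-increasing with $\sum_tb_t=\infty$, then
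\begin{equation}
\label{ergodic}
\sum_{t\le T}b_t\xi_t\Big/\sum_{t\le T}b_t\to\E\xi_0\ \text{a.s.}
\end{equation}
Let $\Gamma(s)$ be the Gram matrix of the vectors $\nu^j(s)(\lambda^j(s)-\mu(s))$, $j=1,\dots,K$.
Since $|Z_t^*|\le1$, we have $f_t(Z_t^*)\ge a_t\ip{Z_t^*}{\Gamma(s_t)Z_t^*}$.
The series of these terms converges, and $Z_t^*\to Z_\infty^*$.
Applying \eqref{ergodic} with $b_t=a_t$ to the entries of $\Gamma(s_t)$, we get $\ip{Z_\infty^*}{(\E\Gamma(s_0))Z_\infty^*}=0$ a.s.
Thus, for almost every $\omega$, the fixed vector $z=Z_\infty^*(\omega)$ solves \eqref{linear}.

Now suppose $\sum_ta_t^2=\infty$ and $j\notin J$.
Then $(\rho_{t+1}^j-1)^2=a_t^2\xi_t$, where $\xi_t$ is bounded, stationary and ergodic with $\E\xi_0>0$.
By \eqref{ergodic} with $b_t=a_t^2$ and by \eqref{v}, $\sum_tv_t^j=\infty$, so $Z_\infty^{*j}=0$ a.s.
Therefore, if $\P(S^k)>0$, a vector $z$ with all the stated properties exists.
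\end{proof}

\begin{remark}
Suppose the $X_t$ are i.i.d.\ vectors of indicators, the forecasts $\lambda^k$ are constant, and all members stake $(t+1)^{-\beta}$ with $0\le\beta\le1$.
For $\beta\le1/2$, the group survives if and only if some $\lambda^k$ equals $\mu$.
For $\beta>1/2$, it survives if and only if $\mu$ lies in the convex hull of $\lambda^1,\dots,\lambda^K$.
In the latter case, Theorem~\ref{th1} and Kronecker's lemma give $\sum_{t<T}\|\bl_t-\mu\|^2=o(T^\beta)$ a.s.\ in every market containing a surviving group.
\end{remark}

\section{Extension: continuous-time forecasts without lower bounds}
\label{sec:ext}

We now drop assumption \eqref{eps} and consider a single strategy in the continuous-time model of \citet{BSZ24} and \citet{ST26}.
The filtration $(\F_s)_{s\in\R_+}$ satisfies the usual conditions, and $\mu_s$ is the right-continuous version of $\E(X_{[s]+1}\mid\F_s)$.
Its components may vanish.
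Stakes are chosen at integer times $t$, while forecasts $\lambda_s^m$ are progressively measurable.
The market forecast $\bl_s$, $s\in[t,t+1)$, is the average of the $\lambda_s^m$ with weights proportional to $\nu_t^mW_t^m$.
Bets are placed according to a non-random measure $dG$ which gives mass $1$ to each interval $[t,t+1)$, and
\[
W_{t+1}^m=W_t^m\Bigl(1-\nu_t^m+\nu_t^m\int_{[t,t+1)}\sum_nX_{t+1}^n\frac{\lambda_s^{mn}}{\bl_s^n}\,dG(s)\Bigr).
\]
Admissible profiles and survival are defined as before.
Unit masses at the integers give the model of Section~\ref{sec:model}.

Fix a strategy $\sigma=(\nu,\lambda)$ with $\lambda_s^n>0$, and let $W_t$ be the wealth of the agent who uses it.
Let $h(x,y)=\sum_n(\sqrt{x^n}-\sqrt{y^n})^2$ be the squared Hellinger distance.
For a progressively measurable process $p_s\in\Delta^N$, put
\[
D(p)=\int_{[0,\infty)}\nu_{[s]}\,h(p_s,\mu_s)\,dG(s).
\]

\begin{theorem}
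\label{th3}
1) In any admissible profile containing $\sigma$, a.s.\ on $\{D(\lambda)<\infty\}$, the wealth $W_t$ has a positive limit and $D(\bl)<\infty$.

\smallskip
2) Against one opponent with stakes $\nu_t+\I(\nu_t=0)$ and forecasts $(\lambda_s+\mu_s)/2$, we have $W_t\to0$ a.s.\ on $\{D(\lambda)=\infty\}$, for any initial wealth.
Thus $\sigma$ survives if and only if $D(\lambda)<\infty$ a.s.
\end{theorem}

\begin{proof}
For a progressively measurable process $\varphi_s\in\R_+^N$, write
\[
\av{\varphi}_t=1-\nu_t+\nu_t\int_{[t,t+1)}\sum_nX_{t+1}^n\varphi_s^n\,dG(s).
\]
This is an integral with respect to a random probability measure, with $\varphi$ set equal to $1$ on an extra atom of mass $1-\nu_t$.
So Jensen's and H\"older's inequalities apply to it.
By Fubini's theorem and the tower property, $X_{t+1}^n$ can be replaced by $\mu_s^n$ under $\E(\,\cdot\mid\F_t)$.
In particular, the pairs $(s,n)$ with $\mu_s^n=0$ a.s.\ carry no mass, and we omit them.
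Operations on vectors are componentwise.

Put $D_t(p)=\nu_t\E\bigl(\int_{[t,t+1)}h(p_s,\mu_s)\,dG(s)\mid\F_t\bigr)$.
Since $h\le2$, the fact used in Corollary~\ref{cor} gives $\{D(p)<\infty\}=\{\sum_tD_t(p)<\infty\}$.

\smallskip
1) Let $A_t=\av{(\lambda/\mu)^{1/3}}_t$ and $B_t=\av{(\bl/\mu)^{1/2}}_t$.
These variables are positive, and H\"older's inequality gives
\begin{equation}
\label{holder}
\frac{W_{t+1}}{W_t}=\av{\lambda/\bl}_t\ge\frac{A_t^3}{B_t^2}.
\end{equation}
For $x,y\in\Delta^N$, both sums $\sum_n(x^n)^{1/3}(y^n)^{2/3}$ and $\sum_n(x^n)^{2/3}(y^n)^{1/3}$ are at most $1$, and their total is at least $2\sum_n\sqrt{x^ny^n}=2-h(x,y)$.
So each lies in $[1-h(x,y),1]$.
Using also Jensen's inequality and the bound $|r^{1/3}-1|\le|r^{1/2}-1|$ for $r\ge0$, we find
\begin{align*}
|\E(A_t-1\mid\F_t)|&\le D_t(\lambda),&\E((A_t-1)^2\mid\F_t)&\le D_t(\lambda),\\
\E(B_t-1\mid\F_t)&=-D_t(\bl)/2,&\E((B_t-1)^2\mid\F_t)&\le D_t(\bl).
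\end{align*}
A square-integrable martingale converges on the event where its predictable quadratic variation is finite \citep[Ch.~VII, \S5]{S19}.
Hence, on $\{D(\lambda)<\infty\}$, the series $\sum_t(A_t-1)$ and $\sum_t(A_t-1)^2$ converge, and so does $\sum_t\ln A_t$.
In the same way, $\sum_t\ln B_t$ converges on $\{D(\bl)<\infty\}$.

The sequence $\prod_{i<t}B_i\exp(D_i(\bl)/2)$ is a non-negative supermartingale, so its paths are bounded.
By \eqref{holder}, on $\{D(\lambda)<\infty\}$ there is a random variable $\chi>0$ such that
\[
1\ge W_t\ge\chi\exp\Bigl(\sum_{i<t}D_i(\bl)\Bigr)\quad\text{for all }t.
\]
Therefore $D(\bl)<\infty$ on this event.
Moreover, on this event the sequence $\ln W_t-\sum_{i<t}(3\ln A_i-2\ln B_i)$ is non-decreasing and bounded above.
So $\ln W_t$ has a finite limit.

\medskip
2) Put $\lambda'=(\lambda+\mu)/2$ and $O_t=W_t/(1-W_t)$.
If $\nu_t>0$, then $\bl_s=W_t\lambda_s+(1-W_t)\lambda_s'$ for $s\in[t,t+1)$, and by Jensen's inequality
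\[
\frac{1-W_t}{1-W_{t+1}}=\frac1{\av{\lambda'/\bl}_t}\le\av{\bl/\lambda'}_t=1-W_t+W_t\av{\lambda/\lambda'}_t.
\]
Equivalently, $O_{t+1}\le O_t\av{\lambda/\lambda'}_t$.
This inequality also holds if $\nu_t=0$.
Comparing the harmonic and geometric means, we get
\[
\sum_n\frac{2\mu_s^n\lambda_s^n}{\lambda_s^n+\mu_s^n}\le\sum_n\sqrt{\mu_s^n\lambda_s^n}=1-\frac{h(\lambda_s,\mu_s)}2.
\]
Hence $\E(O_{t+1}\mid\F_t)\le O_t(1-D_t(\lambda)/2)$, and $O_t\exp(\sum_{i<t}D_i(\lambda)/2)$ is a non-negative supermartingale.
It follows that $O_t\to0$ on $\{D(\lambda)=\infty\}$.
\end{proof}

\begin{remark}
Theorem~\ref{th3} contains Theorem~3.1 of \citet{ST26}.
Indeed, the Kullback--Leibler divergence satisfies $h(p,\mu)\le\sum_n\mu^n\ln(\mu^n/p^n)\le4h(p,\mu)/\min_np^n$.
If $\nu_t\ge\epsilon$ and $\lambda_s^n\ge\epsilon$, this applies to $p=\lambda_s$ and to $p=\bl_s$, since $\bl_s^n\ge\epsilon^2\inf_tW_t$.

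Without lower bounds, neither of the earlier criteria remains valid.
Take $N=2$, $\nu_t\equiv1$ and one bet per round.
If $\mu_t^1=1/(t+3)$ and $\lambda_t^1=2/(t+3)$, the squared Euclidean errors are summable, but the strategy does not survive.
If $\mu_t^1=(t+2)^{-2}$ and $\lambda_t^1=e^{-t-1}$, the strategy survives, but the Kullback--Leibler divergences are not summable.
\end{remark}

\begin{remark}
With full stakes, one bet per round and indicator outcomes, ratios of wealth are likelihood ratios.
In this special case, the condition $D(\lambda)<\infty$ is the classical criterion of absolute continuity of \citet{K48} and \citet{KLS77}; see \citet{S00} for the role of absolute continuity in market selection.
With partial stakes or other payoffs, this interpretation is lost, and inequality \eqref{holder} takes its place.
\end{remark}

\end{document}
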